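\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsthm,amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\SI}{\mathcal{C}_{\mathrm{SI}}}
\newcommand{\CI}{\mathcal{C}_{\mathrm{CI}}}
\newcommand{\TP}{\mathcal{C}_{\mathrm{TP}}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp error bounds for Chatterjee's xi of approximating copulas under stochastic monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of Chatterjee's $\xi$ can be lost when a positively dependent bivariate copula is replaced by a grid approximation.
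If the copula is conditionally increasing, for instance if it has a TP$_2$ density, then the loss on the $n\times n$-grid is at most $2/n$ for the checkerboard copula and at most $3/(2n)$ for the check--min copula.
An explicit family shows that both constants are optimal for conditionally increasing copulas, and that the best formula in the cell masses has worst-case error $(1+o(1))/n$ on this class.
For TP$_2$ densities, the constants cannot be lowered below $19/11$ and $9/7$.
For Bernstein copulas of degrees $m,n\to\infty$, the largest loss is $(3\sqrt\pi/4+o(1))\sqrt{1/m+1/n}$, both over stochastically increasing copulas and over TP$_2$ densities.
\end{abstract}

\section{Introduction}

Chatterjee's xi \cite{chatterjee,dette} quantifies how close one random variable is to being a function of another.
As it is seldom known explicitly, Rockel \cite{rockel} proposed to evaluate it on an approximating copula and gave matrix formulas for the checkerboard, check--min and Bernstein constructions.
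If $C$ has a TP$_2$ density and $\Delta$ collects its masses on a grid, then the checkerboard value $\xi(C^\Delta_\Pi)$ is a lower bound for $\xi(C)$ by \cite[Theorem~4.2]{rockel}.
No upper bound is obtained there, and the natural candidate, the check--min value $\xi(C^\Delta_\nearrow)$, fails by \cite[Example~4.4]{rockel}.
We ask how far these values can fall short of $\xi(C)$, and whether another formula in $\Delta$ could do better.

Convergence of the approximate values follows from the convergence of partial derivatives studied in \cite{li,mikusinski}, see also \cite{ansarifuchs} for continuity properties of $\xi$.
These results are qualitative.
The closest quantitative work that we know is due to Ansari and Wiesel \cite{ansariwiesel}, who bound the error of checkerboard plug-in estimators from $N$ observations by $O(N^{-1/3})$ when the conditional distributions are Lipschitz.
We assume no regularity and look for exact constants.
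The copula classes involved are introduced in Section~\ref{sec:prelim}.

In Section~\ref{sec:gini}, we prove an inequality for the Gini mean differences of two stochastically ordered random variables, on which all our upper bounds rest.
In Section~\ref{sec:bounds}, we deduce in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:intro}
\xi(C)\le\xi(C^\Delta_\Pi)+\frac{2n-1}{n^2}
\qquad\text{and}\qquad
\xi(C)\le\xi(C^\Delta_\nearrow)+\frac{3(n-1)}{2n^2}
\end{equation}
for every conditionally increasing copula $C$ with $n\times n$-checkerboard matrix $\Delta$, and so in particular under total positivity.
One might expect the comonotonic copula to be the worst case, but its two errors are only $1/n$ and $0$.
Example~\ref{ex:shift} gives conditionally increasing copulas that attain both leading constants in \eqref{eq:intro}.
It also shows that, on this class, no function of $\Delta$ has an asymptotically smaller worst-case error than $\xi(C^\Delta_\Pi)+1/n$.
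For the subclass of TP$_2$ densities we do not determine the two constants exactly, but we place them in $[19/11,2]$ and $[9/7,3/2]$.

Bernstein copulas behave differently.
Theorem~\ref{thm:bernstein} shows that here the comonotonic copula is asymptotically the worst stochastically increasing copula, and that total positivity does not reduce the constant.
We close with the estimator recommended in \cite{rockel}, whose largest mean absolute error over conditionally increasing copulas turns out to be $(7/4+o(1))N^{-1/3}$.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix the dependence classes and the approximations, and we write Chatterjee's xi in the form used in the proofs.
A prime on a random variable denotes an independent copy, $\wedge$ and $\vee$ stand for minimum and maximum, and $x_+=x\vee0$.

\subsection{Positively dependent copulas}

Write $\Pi(u,v)=uv$ and $M(u,v)=u\wedge v$.
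A bivariate copula $C$ is \emph{stochastically increasing} (SI) if it is concave in its first argument, and \emph{conditionally increasing} (CI) if it is concave in each argument separately.
It is MTP$_2$ if it has a density $c$ with $c(u_1,v_2)c(u_2,v_1)\le c(u_1,v_1)c(u_2,v_2)$ for almost all $u_1<u_2$ and $v_1<v_2$.
The corresponding classes satisfy $\TP\subset\CI\subset\SI$, see \cite[Section~3.10]{mueller}.

For $C\in\SI$, let $h_v$ be the right derivative of $C(\cdot,v)$ on $[0,1)$.
It is nonincreasing and right-continuous with values in $[0,1]$, so $h_v(u)=\Prob[Z_v>u]$ for a random variable $Z_v$ in $[0,1]$.
The copula axioms give
\begin{equation}\label{eq:Z}
C(u,v)=\E[Z_v\wedge u],\qquad \E Z_v=v,\qquad Z_v\le_{\mathrm{st}}Z_w\quad\text{for }v\le w,
\end{equation}
where $\le_{\mathrm{st}}$ is the usual stochastic order.

We also use a standard property of the convex order, see \cite[Section~1.5]{mueller}.
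If $Z$ and $\tilde Z$ take values in $[0,1]$, have equal means and satisfy $\E[\tilde Z\wedge u]\le\E[Z\wedge u]$ for all $u\in[0,1]$, then $\E\varphi(Z)\le\E\varphi(\tilde Z)$ for every convex $\varphi\colon\mathbb R\to\mathbb R$.
Applying this to one variable at a time yields
\begin{equation}\label{eq:cx}
\E\varphi(Z-Z')\le\E\varphi(\tilde Z-\tilde Z').
\end{equation}

\subsection{Checkerboard, check--min and Bernstein copulas}

The $n\times n$-\emph{checkerboard matrix} $\Delta$ of $C$ has as its entry $\Delta_{i,j}$ the mass of the cell $[\frac{i-1}n,\frac in)\times[\frac{j-1}n,\frac jn)$.
The \emph{checkerboard copula} $C^\Delta_\Pi$ spreads this mass uniformly over the cell, and the \emph{check--min copula} $C^\Delta_\nearrow$ spreads it uniformly over the increasing diagonal of the cell.
We put
\[
p_{i,j}=n\Delta_{i,j},\qquad y_{i,j}=\sum_{l\le j}p_{i,l},\qquad \chi_i(x)=(x-i+1)_+\wedge1 .
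\]
Then $\sum_ip_{i,j}=1$ and $\sum_iy_{i,j}=j$, and for $C\in\SI$ one has
\begin{equation}\label{eq:y}
y_{i,j}=n\int_{(i-1)/n}^{i/n}h_{j/n}(u)\de u=\E\chi_i(nZ_{j/n}).
\end{equation}
With $B_{i,m}(u)=\binom miu^i(1-u)^{m-i}$, the \emph{Bernstein copula} \cite{li,sancetta} of degrees $m,n$ is
\[
C_B^{m,n}(u,v)=\sum_{i=0}^m\sum_{j=0}^nC\Big(\frac im,\frac jn\Big)B_{i,m}(u)B_{j,n}(v).
\]

\subsection{Chatterjee's xi}

Chatterjee's xi of a copula is
\[
\xi(C)=6\int_{[0,1]^2}(\partial_1C)^2-2=1-6\int_{[0,1]^2}\partial_1C\,(1-\partial_1C).
\]
For a bounded random variable $Z$, let $g(Z)=\frac12\E|Z-Z'|=\int\Prob[Z>u]\,\Prob[Z\le u]\de u$ be half its Gini mean difference.
For $C\in\SI$, we thus have
\begin{equation}\label{eq:xiG}
1-\xi(C)=6\int_0^1G(v)\de v,\qquad G(v):=g(Z_v).
\end{equation}
The function $G$ is $1$-Lipschitz because $\int_0^1|h_v-h_w|=|v-w|$.

By \cite[Proposition~3.3]{rockel}, $\xi(C^\Delta_\nearrow)=\xi(C^\Delta_\Pi)+\tr(\Delta^\top\Delta)$.
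We treat both values and their averages together by setting
\[
\xi_\theta(\Delta)=(1-\theta)\xi(C^\Delta_\Pi)+\theta\xi(C^\Delta_\nearrow),\qquad\theta\in[0,1].
\]
On the cell $(i,j)$, the derivative $\partial_1C^\Delta_\Pi$ runs linearly in $v$ from $y_{i,j-1}$ to $y_{i,j}$.
The average of $y(1-y)$ over $[a,b]$ equals $\frac12a(1-a)+\frac12b(1-b)+\frac16(b-a)^2$.
Summing over the cells gives
\begin{equation}\label{eq:xitheta}
n^2\big(1-\xi_\theta(\Delta)\big)=6\sum_{j=1}^{n-1}\sum_{i=1}^ny_{i,j}(1-y_{i,j})+(1-\theta)\sum_{i,j=1}^np_{i,j}^2 .
\end{equation}

The next lemma is not new in substance.
The proof of \cite[Theorem~4.2]{rockel} needs total positivity only through the CI property, and the monotonicity of $\xi$ used below is \cite[Lemma~2]{ansarirockel}.

\begin{lemma}[Lower bounds for $\xi$]\label{lem:lower}
If $C\in\CI$, then $C^\Delta_\Pi$ and $C_B^{m,n}$ are CI, and their values of $\xi$ are at most $\xi(C)$.
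\end{lemma}

\begin{proof}
Let $\tilde C$ be either approximation.
It is CI, since linear interpolation and Bernstein polynomials preserve concavity.
Moreover, $\tilde C(u,v)=\E C(U,V)$ for independent two-point or rescaled binomial variables $U,V$ with means $u,v$.
Jensen's inequality in each argument gives $\tilde C\le C$.
Now use \eqref{eq:Z}, \eqref{eq:cx} with $\varphi(x)=|x|$, and \eqref{eq:xiG}.
\end{proof}

\section{Inequalities for Gini mean differences}\label{sec:gini}

In this section, we prove a two-sample inequality and two consequences, one for checkerboards and one for Bernstein copulas.
A different inequality for two stochastically ordered laws, which bounds the probability of an order violation, is used in \cite{rockelkendall} to prove $\xi\le\tau$ on $\SI$, where $\tau$ is Kendall's tau.

\begin{lemma}[Two-sample inequality]\label{lem:two}
Let $X\le_{\mathrm{st}}Y$ be independent and bounded, and let $t=\E Y-\E X$.
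Then, for every $s\ge0$,
\[
\E\big[|Y-X|\vee s\big]\le g(X)+g(Y)+(s\vee t).
\]
\end{lemma}

\begin{proof}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of the quantile coupling of $X$ and $Y$, and put $\delta_k=Y_k-X_k\ge0$.
The differences $X_2-X_1$ and $Y_2-Y_1$ never have opposite signs.
Hence $d=|X_1-X_2|\wedge|Y_1-Y_2|$ satisfies
\[
2d=|X_1-X_2|+|Y_1-Y_2|-|\delta_1-\delta_2|,
\]
and the numbers $Y_1-X_2$ and $Y_2-X_1$ equal $(\delta_1\vee\delta_2)+d$ and $(\delta_1\wedge\delta_2)-d$ in some order.
Therefore
\begin{multline}\label{eq:pair}
(|Y_1-X_2|\vee s)+(|Y_2-X_1|\vee s)-|X_1-X_2|-|Y_1-Y_2|\\
\le(\delta_1\vee s)+(\delta_2\vee s)-|\delta_1-\delta_2|.
\end{multline}
Since $\E\delta_k=t$, Jensen's inequality gives
\[
\E[\delta_1\vee s]-(s\vee t)\le\E(\delta_1-t)_+=\tfrac12\E|\delta_1-t|\le\tfrac12\E|\delta_1-\delta_2|.
\]
So the right-hand side of \eqref{eq:pair} has expectation at most $2(s\vee t)$, which is the claim.
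\end{proof}

\begin{lemma}[Second differences of $G$]\label{lem:second}
Let $C\in\CI$, $t\ge0$ and $v\pm t/2\in[0,1]$.
Then
\[
2G(v)-G(v-t/2)-G(v+t/2)\le\E\big[|Z_v-Z_v'|\wedge t\big].
\]
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be independent with the laws of $Z_{v-t/2}$ and $Z_{v+t/2}$, and let $\tilde Z$ follow the equal mixture of these laws.
As $C$ is concave in its second argument, \eqref{eq:cx} applies to $Z_v$ and $\tilde Z$.
For $\varphi(x)=(|x|-t)_+$, it gives
\[
\E\varphi(Z_v-Z_v')\le\tfrac14\E\varphi(X-X')+\tfrac14\E\varphi(Y-Y')+\tfrac12\E\varphi(Y-X)\le g(X)+g(Y).
\]
Here we used $\varphi(x)\le|x|$ for the first two terms and Lemma~\ref{lem:two} with $s=t$ for the third.
The left-hand side equals $2G(v)-\E[|Z_v-Z_v'|\wedge t]$.
\end{proof}

Bernstein smoothing is stronger in the middle of $[0,1]$ than near its ends, so we also need a version of Lemma~\ref{lem:two} in which $s$ depends on the position.
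Put
\[
\sigma(x)=\sqrt{x(1-x)},\qquad\sigma(x,y)=\sqrt{\big(\sigma(x)^2+\sigma(y)^2\big)/2},
\]
and note that $\sigma(x)$ is concave with $\sigma(x)\le\frac12$ and $|\sigma(x)-\sigma(y)|\le\sqrt{|x-y|}$.

\begin{lemma}[Position-dependent two-sample inequality]\label{lem:local}
If $X$ and $Y$ in Lemma~\ref{lem:two} take values in $[0,1]$, then
\[
\E\big[|Y-X|\vee s\sigma(X,Y)\big]\le g(X)+g(Y)+\big(t\vee s\sigma(\E X)\big)+4(s+t)^{4/3}.
\]
\end{lemma}

We defer the proof of Lemma~\ref{lem:local} to the appendix.

\section{Worst-case errors for Chatterjee's xi}\label{sec:bounds}

In this section, we prove \eqref{eq:intro} and construct the examples that limit any improvement.
We then turn to Bernstein copulas and to sampled data.

\subsection{Checkerboard and check--min upper bounds}

\begin{theorem}[Two-sided checkerboard bound for $\xi$]\label{thm:main}
Let $C\in\CI$ have the $n\times n$-checkerboard matrix $\Delta$, and let $\theta\in[0,1]$.
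Then
\[
-\frac\theta n\le\xi(C)-\xi_\theta(\Delta)\le\frac{4-\theta}{2n}-\frac{2+\theta}{2n^2}.
\]
The cases $\theta=0$ and $\theta=1$ give \eqref{eq:intro}.
\end{theorem}

\begin{proof}
The left inequality follows from Lemma~\ref{lem:lower} and $\tr(\Delta^\top\Delta)\le1/n$.
For the right one, put
\[
X_j=nZ_{j/n},\qquad T_l(x)=\big(\tfrac12-|x-l|\big)_+,\qquad\beta_j=\sum_{l=0}^n\big(\E T_l(X_j)\big)^2 .
\]
The number $\beta_j$ measures how strongly $X_j$ concentrates near a single integer, and $\beta_0=\beta_n=\frac14$.
We show that such concentration lowers the check--min error, and that $\tr(\Delta^\top\Delta)$ cannot be large without it.

\medskip\noindent\textbf{Step 1: The check--min error.}
Fix $1\le j\le n-1$ and define
\[
k(x,x')=\sum_{i=1}^n\chi_i(x\wedge x')\big(1-\chi_i(x\vee x')\big),\qquad x,x'\in[0,n].
\]
Since $\sum_i\chi_i(x)=x$ and each $\chi_i$ is nondecreasing,
\[
\sum_{i=1}^n\Big[\chi_i(x)\big(1-\chi_i(x')\big)+\chi_i(x')\big(1-\chi_i(x)\big)\Big]=|x-x'|+2k(x,x').
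\]
Inserting $X_j,X_j'$ and using \eqref{eq:y}, we obtain
\begin{equation}\label{eq:node}
\sum_{i=1}^ny_{i,j}(1-y_{i,j})=nG(j/n)+\E k(X_j,X_j').
\end{equation}
Next, $\int_0^1(d\wedge t)\de t=\frac12-\frac12(1-d)_+^2$ for $d\ge0$.
Lemma~\ref{lem:second} therefore yields
\begin{align}
n^2\int_{(j-1/2)/n}^{(j+1/2)/n}G(v)\de v
&=\frac n2\int_0^1\Big[G\Big(\frac{j-t/2}n\Big)+G\Big(\frac{j+t/2}n\Big)\Big]\de t\notag\\
&\ge nG(j/n)-\frac14+\frac14\E\big(1-|X_j-X_j'|\big)_+^2 .\label{eq:window}
\end{align}
We claim that, for all $x,x'\in[0,n]$,
\begin{equation}\label{eq:kernel}
\frac14\big(1-|x-x'|\big)_+^2-k(x,x')\ge\sum_{l=0}^nT_l(x)T_l(x').
\end{equation}
Let $x\le x'$.
If both points lie in one interval $(i-1,i)$, put $a=x-i+\frac12$ and $b=x'-i+\frac12$.
Then $k(x,x')=(\frac12+a)(\frac12-b)$, and \eqref{eq:kernel} reads $\frac14(a+b)^2\ge(ab)_+$, which is true.
Otherwise $k(x,x')=0$ and $x\le l\le x'$ for an integer $l$.
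The right-hand side then vanishes unless both points are within $\frac12$ of this $l$.
In that case $1-(x'-x)=T_l(x)+T_l(x')$, and \eqref{eq:kernel} is the inequality between the arithmetic and the geometric mean.

By independence, the right-hand side of \eqref{eq:kernel} has expectation $\beta_j$ at $(X_j,X_j')$.
Thus \eqref{eq:node} and \eqref{eq:window} give
\[
\sum_{i=1}^ny_{i,j}(1-y_{i,j})-n^2\int_{(j-1/2)/n}^{(j+1/2)/n}G(v)\de v\le\frac14-\beta_j .
\]
We sum over $j$ and use \eqref{eq:xiG}, \eqref{eq:xitheta} and $G\ge0$ to get
\begin{equation}\label{eq:step1}
n^2\big(\xi(C)-\xi_1(\Delta)\big)\le\frac32(n-1)-6\sum_{j=1}^{n-1}\beta_j .
\end{equation}

\medskip\noindent\textbf{Step 2: The trace.}
Fix $1\le j\le n$ and let $p=p_{i,j}$ be the largest entry of column $j$.
The continuous function
\[
f(x)=x-2\chi_i(x)+T_i(x)-T_{i-1}(x)
\]
is constant on $[i-\frac32,i+\frac12]$ and has slope one elsewhere.
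Hence $\E f(X_{j-1})\le\E f(X_j)$ by \eqref{eq:Z}.
As $\E X_j-\E X_{j-1}=1$ and $\E\chi_i(X_j)-\E\chi_i(X_{j-1})=p$, this implies
\[
2p-1\le\E T_i(X_j)+\E T_{i-1}(X_{j-1})\le\sqrt{\beta_j}+\sqrt{\beta_{j-1}} .
\]
If $p\ge\frac12$, it follows that
\[
\sum_{l=1}^np_{l,j}^2\le p^2+(1-p)^2=\frac12+\frac12(2p-1)^2\le\frac12+\beta_{j-1}+\beta_j .
\]
If $p<\frac12$, the final bound holds as well, because the sum is at most $p$.
Summing over $j$ gives
\begin{equation}\label{eq:step2}
n^2\tr(\Delta^\top\Delta)\le\frac{n+1}2+2\sum_{j=1}^{n-1}\beta_j .
\end{equation}

Finally, we add $1-\theta$ times \eqref{eq:step2} to \eqref{eq:step1}.
The sum of the $\beta_j$ receives a negative coefficient, so
$n^2(\xi(C)-\xi_\theta(\Delta))\le\frac32(n-1)+\frac12(1-\theta)(n+1)$, as required.
\end{proof}

\subsection{Optimality of the bounds}

The proof suggests placing $X_j$ at a half-integer, that is, shifting the diagonal by half a cell.
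Uniform marginals rule out an exact shift.
They can, however, be restored by a small amount of mass far from the diagonal, and this can be done without losing concavity in either argument.

\begin{example}[A diagonal shifted by half a cell]\label{ex:shift}
Put $\varepsilon=n^{-1/3}$ and define
\begin{equation}\label{eq:K}
K_n(u,v)=\min\Big\{u,\ v-\frac1{2n}\,\frac{(1-u)\,v}{(u+\varepsilon)(1-v+\varepsilon)}\Big\}.
\end{equation}
We show that $K_n\in\CI$ and that its $n\times n$-checkerboard matrix $\Delta$ satisfies
\begin{equation}\label{eq:sharp}
\lim_{n\to\infty}n\big(\xi(K_n)-\xi_\theta(\Delta)\big)=2-\frac\theta2\qquad\text{for all }\theta\in[0,1].
\end{equation}

The function $\phi(x)=x/(1-x+\varepsilon)$ is increasing and convex on $[0,1]$, with $\phi\le1/\varepsilon$ and $\phi'\le2/\varepsilon^2$.
The second entry of the minimum in \eqref{eq:K} is $A(u,v)=v-\frac12\varepsilon^3\phi(1-u)\phi(v)$.
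Consequently, $A$ is concave in each argument, both partial derivatives lie in $[0,1]$, and $\partial_1A$ is nondecreasing in $v$.
From $A(u,0)=0$ and $A(1,v)=v$ we get $A\ge0$ and $A(u,1)\ge u$, so $K_n$ has the boundary values of a copula.
Its right derivative $h_v(u)$ equals $1$ if $A(u,v)>u$ and $\partial_1A(u,v)$ otherwise.
This is nondecreasing in $v$, so $K_n$ is $2$-increasing.
Being a minimum of separately concave functions, it is CI.

The function $u\mapsto A(u,v)-u$ is nonincreasing, nonnegative at $0$ and nonpositive at $v$.
Let $\gamma=\gamma(v)\le v$ be its smallest zero.
Then $h_v=1$ on $[0,\gamma)$, $h_v=\partial_1A(\cdot,v)$ on $[\gamma,1)$, and
\begin{equation}\label{eq:gamma}
\int_\gamma^1h_v(u)\de u=v-\gamma=\frac1{2n}\cdot\frac v{\gamma+\varepsilon}\cdot\frac{1-\gamma}{1-v+\varepsilon}.
\end{equation}
This first gives $v-\gamma\le\varepsilon/2$, so the last two fractions are at most one.
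Hence $G(v)\le v-\gamma\le1/(2n)$ for all $v$, and
\begin{equation}\label{eq:xiK}
n\big(1-\xi(K_n)\big)\le3 .
\end{equation}

Now fix $0<\alpha<\frac12$.
Uniformly in $v\in[\alpha,1-\alpha]$, the last two fractions in \eqref{eq:gamma} tend to one, so $n(v-\gamma)\to\frac12$.
Moreover, $h_v(u)\le1/(n\alpha^3)$ for $u\ge\gamma$.
For $j/n\in[\alpha,1-\alpha]$, formula \eqref{eq:y} and $\sum_iy_{i,j}=j$ thus give, uniformly in $j$,
\[
y_{i,j}=1\ \ (i<j),\qquad y_{j,j}\to\tfrac12,\qquad\max_{i>j}y_{i,j}\to0,\qquad\sum_{i>j}y_{i,j}\to\tfrac12 .
\]
It follows that $\sum_iy_{i,j}(1-y_{i,j})\to\frac34$.
If $(j-1)/n$ lies in the same range, then also $p_{j-1,j}\to\frac12$ and $p_{j,j}\to\frac12$.
All terms in \eqref{eq:xitheta} are nonnegative and $\alpha$ is arbitrary, so
\[
\liminf_{n\to\infty}n\big(1-\xi_\theta(\Delta)\big)\ge\frac92+\frac{1-\theta}2=5-\frac\theta2 .
\]
Together with \eqref{eq:xiK} and Theorem~\ref{thm:main}, this proves \eqref{eq:sharp}.
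\end{example}

Most of this error remains under total positivity.
The next example repeats the central block of \cite[Example~4.4]{rockel} along the diagonal and optimizes its size.

\begin{example}[MTP$_2$ copulas with large error]\label{ex:tp}
For a finite partition of $[0,1]$ into intervals $I_k$, the ordinal sum $C$ of copies of $\Pi$ has density $1/|I_k|$ on $I_k\times I_k$ and zero elsewhere.
It is MTP$_2$, since two points in different squares are ordered componentwise.
Formula \eqref{eq:xiG} gives the known value $\xi(C)=1-\sum_k|I_k|^2$, compare \cite[Proposition~4.3]{rockelkendall}.

Let $0<p<\frac14$.
Take the intervals $[\frac{j-2p}n,\frac{j+2p}n]$ for $1\le j\le n-1$, and cut the rest of $[0,1]$ into intervals of length at most $n^{-2}$.
Then $n(1-\xi(C))\to16p^2$.
For $1\le j\le n-1$, we have $y_{j,j}=1-p$ and $y_{j+1,j}=p$, and all other $y_{i,j}$ are $0$ or $1$.
The columns $1<j<n$ of $(p_{i,j})$ have the nonzero entries $p,1-2p,p$.
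By \eqref{eq:xitheta},
\[
n\big(\xi(C)-\xi_\theta(\Delta)\big)\to12p-28p^2+(1-\theta)(1-4p+6p^2).
\]
For $p=(2+\theta)/(11+3\theta)$, the limit is
\[
b_\theta:=\frac{19-\theta^2}{11+3\theta},\qquad\text{so that}\qquad b_0=\frac{19}{11},\quad b_{1/2}=\frac32,\quad b_1=\frac97 .
\]
\end{example}

\begin{corollary}[Best possible accuracy from cell masses]\label{cor:minimax}
Let $\Delta$ denote the $n\times n$-checkerboard matrix of $C$, let $\theta\in[0,1]$, and let $F$ range over all real functions of such matrices.
Then
\[
\lim_{n\to\infty}n\sup_{C\in\CI}|\xi_\theta(\Delta)-\xi(C)|=2-\frac\theta2,
\qquad
\lim_{n\to\infty}n\inf_F\sup_{C\in\CI}|F(\Delta)-\xi(C)|=1,
\]
and $F(\Delta)=\xi(C^\Delta_\Pi)+1/n$ attains the second limit.
With $\TP$ in place of $\CI$, the lower limits of the two sequences are at least $b_\theta$ and $19/22$.
\end{corollary}

\begin{proof}
The claims on $\xi_\theta$ follow from Theorem~\ref{thm:main} and the two examples.
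By Theorem~\ref{thm:main}, the stated $F$ has error at most $1/n$.
Conversely, if $C\in\CI$, then $C$ and $C^\Delta_\Pi$ are two CI copulas with the same matrix.
Every $F$ has error at least $\frac12(\xi(C)-\xi_0(\Delta))$ on one of them, and we take $C=K_n$.
The same argument applies to Example~\ref{ex:tp}, because integrating the TP$_2$ inequality over cells shows that $C^\Delta_\Pi\in\TP$ whenever $C\in\TP$.
\end{proof}

\subsection{Bernstein copulas}

The Bernstein copula uses the same grid values as the checkerboard copula, but its worst-case error is of larger order.

\begin{theorem}[Sharp Bernstein bound for $\xi$]\label{thm:bernstein}
Let $\mathcal A$ be any of the classes $\SI$, $\CI$ and $\TP$.
Then, as $m\wedge n\to\infty$,
\[
\sup_{C\in\mathcal A}\big(\xi(C)-\xi(C_B^{m,n})\big)=\Big(\frac{3\sqrt\pi}4+o(1)\Big)\sqrt{\frac1m+\frac1n}.
\]
The difference for the single copula $C=M$ has the same asymptotics.
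\end{theorem}

On $\CI$ and $\TP$, the difference is nonnegative by Lemma~\ref{lem:lower}, so the theorem describes the largest absolute error there.
The proof is in the appendix.

\subsection{The checkerboard estimator}

Consider $N$ independent observations with continuous marginals and copula $C$.
Give mass $1/N$, spread uniformly, to each cell of the $N\times N$-grid whose indices are the two ranks of an observation.
Let $\widehat\Delta$ be the $n\times n$-checkerboard matrix of the resulting copula, where $n=\lfloor N^\kappa\rfloor$.
The estimator of \cite{rockel} is $\xi_{1/2}(\widehat\Delta)$.
It is shown there to be strongly consistent for $0<\kappa\le1/3$, and $\kappa=1/3$ is recommended.

\begin{theorem}[Exact worst-case risk]\label{thm:estimator}
For $0<\kappa<1/2$ and $\theta\in[0,1]$,
\[
\lim_{N\to\infty}N^\kappa\sup_{C\in\CI}\E\big|\xi_\theta(\widehat\Delta)-\xi(C)\big|=2-\frac\theta2 .
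\]
With $\TP$ in place of $\CI$, the lower limit is at least $b_\theta$.
\end{theorem}

For the recommended tuning, the worst-case risk is therefore $(7/4+o(1))N^{-1/3}$ on $\CI$ and at least $(3/2-o(1))N^{-1/3}$ on $\TP$.
The proof in the appendix shows that this leading term comes entirely from the grid.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We may assume $r:=s+t>0$, as otherwise Lemma~\ref{lem:two} applies directly.
With $(X_k,Y_k)$ and $\delta_k$ as in its proof, put
\[
\Psi=\big(|Y_1-X_2|\vee s\sigma(X_2,Y_1)\big)+\big(|Y_2-X_1|\vee s\sigma(X_1,Y_2)\big)-|X_1-X_2|-|Y_1-Y_2|.
\]
We have to show that $\frac12\E\Psi\le(t\vee s\sigma(\E X))+4r^{4/3}$.

Partition $\mathbb R$ into intervals $Q_l$ of length $\ell=r^{2/3}$.
Say that a pair $(X_k,Y_k)$ has type $l$ if $[X_k-s,Y_k+s]\subset Q_l$, and call it exceptional if it has no type.
By averaging over translates of the partition, we can choose one for which a pair is exceptional with probability at most $(t+2s)/\ell$.
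We distinguish three cases.

\smallskip\noindent\emph{(a) At least one pair is exceptional.}
Since $\sigma\le\frac12$, inequality \eqref{eq:pair} with $s/2$ in place of $s$ gives $\Psi\le s+2(\delta_1\wedge\delta_2)$.
We bound the minimum by $\delta_2$ if the first pair is exceptional, and by $\delta_1$ if the second one is.
By independence, the contribution to $\frac12\E\Psi$ is at most $(t+2s)(s+2t)/\ell\le\frac94r^{4/3}$.

\smallskip\noindent\emph{(b) The pairs have different types.}
The intervals $[X_1,Y_1]$ and $[X_2,Y_2]$ are disjoint and at least $2s$ apart.
Both maxima in $\Psi$ equal their first entries, and $\Psi=0$.

\smallskip\noindent\emph{(c) Both pairs have type $l$.}
Let $q_l>0$ be the probability of this type, $t_l$ the conditional mean of $\delta_1$ given the type, and $\sigma_l$ the supremum of $\sigma(x)$ on $Q_l\cap[0,1]$.
Lemma~\ref{lem:two}, applied to the conditional laws, bounds the contribution by $q_l^2(t_l\vee s\sigma_l)$.
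We have $q_lt_l\le t$ and
\[
q_l\sigma_l\le\E\sigma(X)+\sqrt\ell\le\sigma(\E X)+\sqrt\ell .
\]
As $\sum_lq_l\le1$, all types together contribute at most $(t\vee s\sigma(\E X))+r^{4/3}$.

\smallskip
Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Let $\eta=\sqrt{1/m+1/n}$.
All error terms below are uniform in $C\in\SI$ and $v\in[0,1]$.

\medskip\noindent\textbf{Step 1: A stochastic representation.}
Let $U_{(1)}\le\dots\le U_{(m-1)}$ be the order statistics of $m-1$ independent uniform variables, and put $U_{(0)}=0$ and $U_{(m)}=1$.
With a further independent uniform variable $W$, define
\[
R(x)=U_{(\lfloor mx+W\rfloor)},\qquad x\in[0,1].
\]
Since $\Prob[\lfloor mx+W\rfloor\ge i]=\chi_i(mx)$, we have $\Prob[R(x)>u]=\sum_{i=1}^m\chi_i(mx)B_{i-1,m-1}(u)$ for $0\le u<1$.
Independently of $R$, let $nV$ be binomial with parameters $n,v$, and let $Z$ have the law of $Z_w$ given $V=w$.
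Differentiating the Bernstein copula gives
\[
\partial_1C_B^{m,n}(u,v)=\sum_{i=1}^m\E[\chi_i(mZ)]\,B_{i-1,m-1}(u)=\Prob[R(Z)>u].
\]
Thus \eqref{eq:xiG} holds for $C_B^{m,n}$ with $G_B(v):=g(R(Z))$ in place of $G(v)$.

\medskip\noindent\textbf{Step 2: Normal approximation.}
Let $\zeta$ be standard normal and independent of all other variables.
The $1$-Wasserstein distance between $\sqrt m(R(x)-x)$ and $\sigma(x)\zeta$ tends to zero uniformly in $x$.
Indeed, rounding changes the mean by at most $1/m$, so it suffices to consider $\sqrt m(U_{(i)}-i/m)$ along subsequences with $i/m\to x$.
These variables are centred with variance at most $\sigma(i/m)^2$, which settles $x\in\{0,1\}$.
For $0<x<1$, write $U_{(i)}$ as the ratio of the $i$th and the $m$th partial sum of independent standard exponential variables and apply the central limit theorem.
Bounded second moments turn weak convergence into Wasserstein convergence.
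In the same way, the distance between $\sqrt n(V-v)$ and $\sigma(v)\zeta$ tends to zero uniformly in $v$.

Put $S=\sqrt{2/m}\,|\zeta|$, and let $(V',Z')$ be an independent copy of $(V,Z)$.
Using $\frac12(|a+b|+|a-b|)=|a|\vee|b|$ and the symmetry of $\zeta$, the two approximations give
\begin{align}
2G_B(v)&=\E\big[|Z-Z'|\vee S\sigma(Z,Z')\big]+o(\eta),\label{eq:GB}\\
\E\big[|V-V'|\vee S\sigma(v)\big]&=\E\big|V-V'+\sqrt{2/m}\,\sigma(v)\zeta\big|=\frac{2\eta\sigma(v)}{\sqrt\pi}+o(\eta).\label{eq:normal}
\end{align}
Replacing $\sigma(v)$ on the left of \eqref{eq:normal} by $\sigma(V\wedge V')$ or by $\sigma(V,V')$ changes it by $O(m^{-1/2}n^{-1/4})=o(\eta)$.

\medskip\noindent\textbf{Step 3: The upper bound.}
Condition on $V,V',S$ and apply Lemma~\ref{lem:local} to \eqref{eq:GB}, with $t=|V-V'|$ and $s=S$.
Since $\E(S+|V-V'|)^{4/3}=O(\eta^{4/3})$, we obtain from \eqref{eq:normal} that
\[
G_B(v)\le\E G(V)+\frac{\eta\sigma(v)}{\sqrt\pi}+o(\eta).
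\]
As $G$ is $1$-Lipschitz,
\[
\int_0^1\E G(V)\de v=\frac1{n+1}\sum_{j=0}^nG(j/n)=\int_0^1G(v)\de v+O(1/n).
\]
With $\int_0^1\sigma(v)\de v=\pi/8$, this yields
\[
\xi(C)-\xi(C_B^{m,n})=6\int_0^1\big(G_B(v)-G(v)\big)\de v\le\frac{3\sqrt\pi}4\,\eta+o(\eta).
\]

\medskip\noindent\textbf{Step 4: The lower bound.}
For $C=M$, we have $G=0$ and $Z=V$.
Step~2 then gives $G_B(v)=\eta\sigma(v)/\sqrt\pi+o(\eta)$, so $M$ attains the upper bound up to $o(\eta)$.
The ordinal sum of $mn$ equally sized copies of $\Pi$ is MTP$_2$ and agrees with $M$ at all points $(i/m,j/n)$.
It therefore has the same Bernstein copula as $M$, while its value of $\xi$ is $1-1/(mn)=1-o(\eta)$.
This proves the claim for $\TP$, and hence for all three classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
We show that, uniformly in $C\in\SI$,
\begin{equation}\label{eq:sampling}
\E\big|\xi_\theta(\widehat\Delta)-\xi_\theta(\Delta)\big|=O\big(N^{-1/2}+n/N\big).
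\end{equation}
For $\kappa<1/2$, the right-hand side is $o(1/n)$, so the theorem then follows from Corollary~\ref{cor:minimax}.

We may assume uniform marginals and label the observations $(U_k,V_k)$ so that $U_1<\dots<U_N$.
Let $R_k$ be the rank of $V_k$, and let $w_{i,k}$ be $n$ times the length of $[\frac{i-1}n,\frac in]\cap[\frac{k-1}N,\frac kN]$.
Then $\sum_kw_{i,k}=1$ and $\sum_iw_{i,k}=n/N$.
Fix $j$ and put $v=j/n$.
The empirical version of $y_{i,j}$ is $\hat y_{i,j}=\sum_kw_{i,k}\chi_{R_k}(Nv)$.
We split $e_{i,j}:=\hat y_{i,j}-y_{i,j}$ into
\begin{align*}
e^{(1)}_i&=\sum_kw_{i,k}\big(\chi_{R_k}(Nv)-\mathbf 1_{\{V_k\le v\}}\big),\\
e^{(2)}_i&=\sum_kw_{i,k}\big(\mathbf 1_{\{V_k\le v\}}-h_v(U_k)\big),\qquad
e^{(3)}_i=\sum_kw_{i,k}h_v(U_k)-y_{i,j}.
\end{align*}

If $L$ is the binomial number of $k$ with $V_k\le v$, then $\mathbf 1_{\{V_k\le v\}}=\chi_{R_k}(L)$.
Hence $\sum_i|e^{(1)}_i|\le\frac nN|Nv-L|$.
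If $F_N(z)$ is the proportion of $k$ with $U_k<z$, then
\[
e^{(3)}_i=\int\big[\chi_i(nF_N(z))-\chi_i(nz)\big]\,\Prob[Z_v\in\mathrm dz],
\]
so $\sum_i|e^{(3)}_i|\le n\sup_{z\in[0,1]}|F_N(z)-z|$.
Both bounds have second moment $O(n^2/N)$, the latter by the Dvoretzky--Kiefer--Wolfowitz inequality.
Given $U_1,\dots,U_N$, the brackets in $e^{(2)}_i$ are independent and centred with variance at most $\frac14$.
Therefore $\E\sum_i(e^{(2)}_i)^2$ and $\E(\sum_iy_{i,j}e^{(2)}_i)^2$ are both at most $n^2/(4N)$.
Altogether,
\[
\E\sum_ie_{i,j}^2=O(n^2/N),\qquad\E\Big|\sum_iy_{i,j}e_{i,j}\Big|=O\big(n/\sqrt N\big).
\]

Since $\sum_ie_{i,j}=0$, formula \eqref{eq:xitheta} gives
\[
\xi_1(\widehat\Delta)-\xi_1(\Delta)=\frac6{n^2}\sum_{i,j}\big(2y_{i,j}e_{i,j}+e_{i,j}^2\big),
\]
which proves \eqref{eq:sampling} for $\theta=1$.
In the Frobenius norm, $\|\Delta\|,\|\widehat\Delta\|\le n^{-1/2}$ and $\E\|\widehat\Delta-\Delta\|^2\le4n^{-2}\,\E\sum_{i,j}e_{i,j}^2=O(n/N)$.
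Thus $\E\big|\|\widehat\Delta\|^2-\|\Delta\|^2\big|=O(N^{-1/2})$.
As $\xi_\theta(\Delta)=\xi_1(\Delta)-(1-\theta)\|\Delta\|^2$, the estimate \eqref{eq:sampling} holds for all $\theta\in[0,1]$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ansarifuchs} J.~Ansari and S.~Fuchs. On continuity of Chatterjee's rank correlation and related dependence measures. arXiv preprint, 2025.
\bibitem{ansarirockel} J.~Ansari and M.~Rockel. The exact region and an inequality between Chatterjee's and Spearman's rank correlations. arXiv:2506.15897, 2025.
\bibitem{ansariwiesel} J.~Ansari and J.~Wiesel. Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354, 2026.
\bibitem{chatterjee} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116:2009--2022, 2021.
\bibitem{dette} H.~Dette, K.~F.~Siburg, and P.~A.~Stoimenov. A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.}, 40:21--41, 2013.
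\bibitem{li} X.~Li, P.~Mikusi\'nski, and M.~D.~Taylor. Strong approximation of copulas. \emph{J. Math. Anal. Appl.}, 225:608--623, 1998.
\bibitem{mikusinski} P.~Mikusi\'nski and M.~D.~Taylor. Some approximations of $n$-copulas. \emph{Metrika}, 72:385--414, 2010.
\bibitem{mueller} A.~M\"uller and D.~Stoyan. \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.
\bibitem{rockel} M.~Rockel. Measures of association for approximating copulas. arXiv:2505.08045, 2025.
\bibitem{rockelkendall} M.~Rockel. Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence. arXiv:2606.22074, 2026.
\bibitem{sancetta} A.~Sancetta and S.~Satchell. The Bernstein copula and its applications to modeling and approximations of multivariate distributions. \emph{Econometric Theory}, 20:535--562, 2004.
\end{thebibliography}

\end{document}
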